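\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm,fullpage,natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Ind}{\bm{1}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}

\title{A worst-case example for Ces\`{a}ro means of symmetric statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the Ces\`{a}ro mean of $X_1,\ldots,X_n$ can be when $X_i$ is a nonnegative, integrable, symmetric function of the first $i$ terms of an i.i.d.\ sequence, and only the marginal laws of the $X_i$ are known. The errors of permutation-invariant estimators have this form. We show that, whatever the marginal laws, a monotone transform of the running minimum of uniform variables is the worst case in increasing convex order, up to a universal factor. Under the tail bound $\pr(X_i>x)\le e^{-ix}$ we also find the sharp constant. As $n\to\infty$, uniformly in $t\ge1$, the largest possible $(1-e^{-t})$-quantile of $\sum_{i\le n}X_i$ is asymptotic to $\log n+\int_0^{\log n}(t-s)_+\,ds$. For $t\le\log n$ this equals $\log n+t^2/2$, whereas arbitrary dependence allows $t\log n$.
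\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be nonnegative and integrable, and let $q_i(v):=\inf\{x\ge0:\pr(X_i>x)\le v\}$ for $v>0$. A classical inequality \citep{meilijson1979,tchen1980} says that their Ces\`{a}ro mean $\bar X_n:=n^{-1}\sum_{i=1}^nX_i$ is most variable when one uniform variable $U$ drives all the terms:
\begin{equation}
E\{\phi(\bar X_n)\}\le E\Big[\phi\Big\{\frac1n\sum_{i=1}^nq_i(U)\Big\}\Big]\quad\text{for every nondecreasing convex }\phi.\label{eq:comonotone}
\end{equation}
\citet{bibaut2020} studied what guarantees on the individual terms imply for $\bar X_n$, with a view to online estimation. Their Proposition~4 turns exponential tail bounds on the $X_i$ into such a bound on $\bar X_n$, and they illustrate it with the excess risks of empirical risk minimizers.

For estimators, the worst case in \eqref{eq:comonotone} is too pessimistic. It describes an estimator that is unlucky at the first observation and stays equally unlucky forever, whereas most estimators do not know which observation came first. We call $(X_i)$ a sequence of \emph{symmetric statistics} if $X_i=f_i(Z_1,\ldots,Z_i)$, where $Z_1,Z_2,\ldots$ are i.i.d.\ in some measurable space and each $f_i$ is measurable and permutation invariant. No relation between the different $f_i$ is assumed. We consider three questions.

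\begin{question}\label{q:worst}
Which symmetric statistics with given marginal laws have the most variable Ces\`{a}ro mean?
\end{question}
\begin{question}\label{q:exp}
What is the best deviation bound for the Ces\`{a}ro mean of symmetric statistics that satisfy the exponential tail bound typical of excess risks?
\end{question}
\begin{question}\label{q:erm}
If the $X_i$ are excess risks of empirical risk minimizers and $\pr(X_i>x)\le e^{-ix}$, must $\sum_{i\le n}X_i$ be $O(\log n+t)$ with probability $1-e^{-t}$, as it would be for independent terms?
\end{question}

The closest results that we know are of two kinds. The first concerns second moments. \citet{dembo2001} found the maximal correlation between two nested sums of i.i.d.\ variables, and \citet{guo2019} showed that nested sums give the extreme eigenvalues among all correlation matrices of symmetric statistics. These results do not determine the tail of $\bar X_n$. The second kind concerns permutation-invariant predictors whose leave-one-out error is bounded on \emph{every} realizable sample. For these, \citet{wu2022} and \citet{adenali2023} used reverse martingales to bound cumulative errors at an additive cost of order $t$. Their hypothesis is not a condition on the marginal laws of the risks.

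Section~\ref{sec:worst} answers Question~\ref{q:worst}, up to a universal factor, for all integrable marginal laws on $[0,\infty)$. Section~\ref{sec:exp} answers Question~\ref{q:exp} with the sharp leading constant, and shows that the answer to Question~\ref{q:erm} is no.

We write $S_n:=n\bar X_n$ and $H_n:=\sum_{i\le n}1/i$. The variables $U_1,U_2,\ldots$ are independent and uniform on $(0,1)$, and $M_i:=\min(U_1,\ldots,U_i)$. For nonnegative integrable $Y$ and $Y'$, we write $Y\preceq Y'$ if $E\{\phi(Y)\}\le E\{\phi(Y')\}$ for every nondecreasing convex $\phi$. It is enough to check this for $\phi(y)=(y-x)_+$, $x\ge0$. With $q_Y$ defined like $q_i$, the mean of the upper $\delta$-tail of $Y$ is
\[
\rho_\delta(Y):=\frac1\delta\int_0^\delta q_Y(v)\,dv=\sup\{E_Q(Y):dQ/dP\le1/\delta\},
\]
where $P$ is the underlying probability measure and $Q$ ranges over probability measures. Thus $\rho_\delta$ is subadditive, $E(Y)\le\rho_\delta(Y)$, and $\pr\{Y>\rho_\delta(Y)\}<\delta$. Moreover, $Y\preceq Y'$ if and only if $\rho_\delta(Y)\le\rho_\delta(Y')$ for all $\delta\in(0,1)$ \citep[Section~4.A]{shaked2007}.

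\section{Motivating examples}

Both settings below come from \citet{bibaut2020}.

\subsection{Cumulative excess risk of a classifier}

Suppose that a classifier $\widehat f_i$ is fitted to the first $i$ observations and tested on the next one. The average test loss estimates the Bayes risk $R^*$. Its error is a martingale average plus the Ces\`{a}ro mean of $X_i:=R(\widehat f_i)-R^*$, where $R$ denotes the risk. When the fitting procedure ignores the order of the data, the $X_i$ are nonnegative symmetric statistics.

\subsection{Remainder of an online doubly robust estimator}

In online estimation of a mean with outcomes missing at random, the remainder is controlled by the Ces\`{a}ro mean of the products of the errors of two nuisance estimators. These products are again symmetric statistics when the nuisance estimators are permutation invariant. They need not have light tails, since an estimated probability is inverted. This is a reason to allow general marginal laws.

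\section{An example that is worst for all marginal laws}\label{sec:worst}

Given the marginal laws of $X_1,\ldots,X_n$, define
\begin{equation}
X_i^*:=q_i\{1-(1-M_i)^i\},\qquad S_n^*:=\sum_{i=1}^nX_i^*.\label{eq:star}
\end{equation}
The argument of $q_i$ is uniform on $(0,1)$, so $(X_i^*)$ is a sequence of symmetric statistics with the prescribed marginal laws. It describes an estimator whose error is caused entirely by the most extreme observation in the sample.

\begin{proposition}\label{prop:worst}
There is a universal constant $K\le10^6$ such that, for every $n$ and all nonnegative integrable symmetric statistics $X_1,\ldots,X_n$,
\begin{equation}
S_n\preceq K\sum_{i=1}^nq_i(iM_i)\le KS_n^*.\label{eq:main}
\end{equation}
Hence, for every $\delta\in(0,1)$, the supremum of $\rho_\delta(S_n)$ over all symmetric statistics with these marginal laws lies between $\rho_\delta(S_n^*)$ and $K\rho_\delta(S_n^*)$. The same holds for every $L^r$ norm, $1\le r\le\infty$.
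\end{proposition}

The proof closes this section. We have not tried to optimize $K$. One consequence is that inequalities for independent sums become available for symmetric statistics.

\begin{corollary}\label{cor:indep}
In the setting of Proposition~\ref{prop:worst}, let $D_j:=\sum_{i=j}^nq_i(iU_j)$. Then $D_1,\ldots,D_n$ are independent, $\sum_jE(D_j)=E(S_n)$, and $S_n\preceq K\sum_jD_j$.
\end{corollary}
\begin{proof}
We have $q_i(iM_i)\le\sum_{j\le i}q_i(iU_j)$. Also $E\{q_i(iU_j)\}=E(X_i)/i$, because $q_i$ vanishes on $[1,\infty)$.
\end{proof}

\begin{example}[Polynomial tails]
Let $a>1$ and $n\ge2$, and suppose that $X_i\ge0$ and $\pr(iX_i>x)\le x^{-a}$. By \eqref{eq:comonotone}, the largest value of $\rho_\delta(S_n)$ under arbitrary dependence has order $\delta^{-1/a}H_n$. For symmetric statistics it has order
\[
H_n+u,\qquad u:=(H_n/\delta)^{1/a},
\]
with constants that depend only on $a$.

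For the upper bound, $D_j\le(1+a)W_j$, where $W_j:=(jU_j)^{-1/a}\Ind(jU_j<1)$ has tail $j^{-1}\min(1,x^{-a})$. The sum $\sum_j(W_j-u)_+$ has mean $\delta u/(a-1)$, so it contributes $O(u)$ to $\rho_\delta$. Let $Y:=\sum_j\min(W_j,u)$, fix $1<p<\min(a,2)$, and put $r:=2a/(p-1)$. Rosenthal's inequality gives $\|Y-E(Y)\|_r=O\{(H_nu^{2-p})^{1/2}+\delta^{1/r}u\}$. As $\delta^{-1/r}\le u^{(p-1)/2}$, we get $\rho_\delta(Y)\le E(Y)+\delta^{-1/r}\|Y-E(Y)\|_r=O(H_n+u)$.

For the lower bound, take $q_i(v)=v^{-1/a}/i$ on $(0,1)$. Then $S_n^*\ge H_n$. If $W_j>u$ for some $j\le n/2$, the terms $j\le i\le2j$ give $S_n^*\ge u/4$. This happens with probability at least $1-e^{-\delta/2}\ge\delta/4$, so $\rho_\delta(S_n^*)\ge u/16$.
\end{example}

\begin{remark}
One cannot take $K=1$. Let $X_1$ be the first of three fair bits, $X_2=0$, and $X_3$ their majority. Then $E\{(S_3-1)_+\}=3/8>2^{-5/3}=E\{(S_3^*-1)_+\}$.

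Nor is there a universal $K$ with $\pr(S_n>Kx)\le K\pr(S_n^*>x)$. Let $X_i$ indicate that the fractional part of $U_1+\cdots+U_i$ is below $1/n$, where $n\ge2$. These symmetric statistics are independent, so $\pr(S_n>0)\ge1-1/e$. However, $S_n^*>0$ requires $U_j\le2/(nj)$ for some $j\le n$, which has probability at most $2H_n/n$.
\end{remark}

\subsection{A product inequality}

For $a\le b$, let $\G(a,b)$ be the $\sigma$-field generated by the measurable functions of $(Z_1,\ldots,Z_b)$ that are symmetric in their first $a$ arguments. If $V$ is a function of the first $b$ observations, let $V^{[N]}$ be the average of that function over the first $N$ disjoint blocks of $b$ observations. Thus $V^{[N]}$ is an average of $N$ independent copies of $V$. If $G$ is a function of the data that is symmetric in the first $Nb$ observations and $VG$ is integrable, then exchangeability gives
\begin{equation}
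E(VG)=E(V^{[N]}G).\label{eq:average}
\end{equation}
This is the block-averaging device of \citet{hoeffding1963}. Iterating it shows that even rare events are nearly independent when they concern well-separated sample sizes.

\begin{lemma}\label{lem:product}
For $s=1,\ldots,r$, let $g_s\ge0$ be bounded and $\G(a_s,b_s)$-measurable, let $N_s,R_s$ be positive integers, and let $\epsilon_s\ge\max(1/N_s,e^{-R_s})$. If $a_{s+1}\ge b_sN_sR_{s+1}$ for $s<r$, then
\[
E\Big(\prod_{s=1}^rg_s\Big)\le\prod_{s=1}^re^2\{E(g_s)+\epsilon_s\|g_s\|_\infty\}.
\]
\end{lemma}
\begin{proof}
Since $g_s=\int_0^{\|g_s\|_\infty}\Ind(g_s>x)\,dx$, it is enough to show that $\pr(\bigcap_sA_s)\le\prod_se^2p_s$ for events $A_s\in\G(a_s,b_s)$, where $p_s:=\pr(A_s)+\epsilon_s$. Starting from $W_1:=1$, define
\[
V_s:=\frac{(W_s\Ind_{A_s})^{[N_s]}}{e^2p_s},\qquad W_{s+1}:=V_s^{[R_{s+1}]},
\]
with block lengths $b_s$ and $b_sN_s$, respectively. Then $W_s$ depends only on the first $a_s$ observations. Applying \eqref{eq:average} at each averaging step, with $G$ the indicator of the remaining events, gives
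\[
\pr\Big(\bigcap_sA_s\Big)=E(V_r)\prod_se^2p_s.
\]
We show by induction that $E(e^{R_sW_s})\le e^{R_s}$ and $E(e^{V_s})\le e$. Jensen's inequality then gives $E(V_r)\le1$, as needed.

The first bound is clear for $s=1$. For $s>1$, it follows by independence from the second bound at $s-1$. Given the first bound at $s$, H\"{o}lder's inequality and $p_s\ge e^{-R_s}$ yield
\[
E(e^{W_s}\Ind_{A_s})\le e\,p_s^{1-1/R_s}\le e^2p_s.
\]
Put $z:=1/(e^2p_sN_s)\le1$. Since $e^{zx}\le1+z(e^x-1)$,
\[
E(e^{V_s})\le\{1+zE(e^{W_s}\Ind_{A_s})\}^{N_s}\le(1+1/N_s)^{N_s}\le e.\qedhere
\]
\end{proof}

\subsection{Comparison of weighted sums of events}

We use three standard facts about finite sums of bounded nonnegative variables.
\begin{itemize}
\item[(a)] If $Y_s\preceq a_sY$ for constants $a_s>0$, then $\sum_sY_s\preceq(\sum_sa_s)Y$.
\item[(b)] If $\pr(A_s)\le p_s\le1$ and $w_s\ge0$, then $\sum_sw_s\Ind_{A_s}\preceq\sum_sw_s\Ind(V\le p_s)$, where $V$ is uniform on $(0,1)$.
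\item[(c)] If the $\eta_s$ are nonincreasing functions of $(U_i)$, and the $\eta_s'$ are independent with the same marginal laws, then $\sum_s\eta_s'\preceq\sum_s\eta_s$ \citep{denuit2001}.
\end{itemize}
Facts (a) and (b) follow from the subadditivity of $\rho_\delta$. Fact (c) follows by induction from the identity
\[
E\{(Y+Y'-x)_+\}=E(Y+Y')-x+\int_0^x\pr(Y\le v,\,Y'\le x-v)\,dv
\]
and the inequality of \citet{harris1960}, by which events that are monotone in the same direction in independent variables are positively correlated. We also use
\begin{equation}
\pr(M_i\le u)\ge1-e^{-iu}\ge iu/2\qquad(iu\le1).\label{eq:min}
\end{equation}

Call a pair $(k,j)$ of nonnegative integers a \emph{cell}. In this subsection we fix weights $w_{kj}\ge0$, finitely many of them nonzero, and events $A_{kj}$ such that
\begin{equation}
A_{kj}\in\G(2^k,2^{k+1}),\qquad\pr(A_{kj})\le2^{-j}.\label{eq:cells}
\end{equation}
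We compare them with $B_{kj}:=\{M_{2^k}\le2^{-k-j-2}\}$, which has probability at least $2^{-j-3}$. Put
\[
S:=\sum_{k,j}w_{kj}\Ind_{A_{kj}},\qquad T:=\sum_{k,j}w_{kj}\Ind_{B_{kj}}.
\]

For $h\in\{4,8,16,\ldots\}$ and a positive multiple $m$ of $h$, the \emph{cluster} $c=(h,m)$ consists of the $4h^2$ cells with $m-h\le k<m$ and $4h\le j<8h$. Its \emph{scale} is $h=h_c$, and its \emph{window} is the interval $[m-10h,m+10h]$. The clusters partition the cells with $j\ge16$. Let $w_c$ be the total weight of $c$; clusters of weight zero are ignored. Let $\xi_c$ and $\eta_c$ be the contributions of $c$ to $S$ and $T$. Then $\xi_c$ is $\G(2^{m-h},2^m)$-measurable, and
\begin{equation}
\pr(\xi_c>0)\le h2^{1-4h}\le2^{-3h},\qquad\pr(\eta_c=w_c)\ge\pr(M_{2^{m-h}}\le2^{-m-8h})\ge2^{-10h}=:\epsilon_c.\label{eq:cluster}
\end{equation}
We treat in turn a single cluster, clusters with disjoint windows, and overlapping clusters.

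\begin{lemma}\label{lem:one}
For every cluster, $\xi_c\preceq49\eta_c$.
\end{lemma}
\begin{proof}
For each $k\le m$, split $\{1,\ldots,2^m\}$ into consecutive blocks of length $2^k$, called blocks of level $k$. These form a binary tree. Draw an index $I$ uniformly, independently of the data. List first $I$, and then, for $k=0,\ldots,m-1$, the elements of the sibling of the level-$k$ block containing $I$, in increasing order. Reordering the first $2^m$ observations by this list does not change their law, so we may evaluate $\xi_c$ on the reordered sample.

The first $2^k$ entries of the list form the level-$k$ block containing $I$, and the next $2^k$ entries are its sibling in increasing order. By \eqref{eq:cells}, the occurrence of $A_{kj}$ for the reordered sample therefore depends on $I$ only through that block. Given the data, call a level-$k$ block \emph{marked} for $(k,j)$ if $A_{kj}$ occurs when $I$ lies in it. Let $N_{kj}$ be the number of marked blocks.

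Each block is marked with probability at most $2^{-j}$, so $\pr(N_{kj}\ge1)\le2^{m-k-j}\le2^{-3h}$. A mark depends only on the data in the parent block. Thus the $2^{m-k-1}$ parents have a marked child independently, each with probability at most $2^{1-j}$. Seven marked blocks require four such parents, so $\pr(N_{kj}\ge7)\le2^{-12h}$. The event $O$ that $N_{kj}\ge7$ for some cell of $c$ has probability at most $4h^22^{-12h}\le\epsilon_c$. Hence $w_c\Ind_O\preceq\eta_c$ by \eqref{eq:cluster}.

On the reordered sample, $\xi_c\le w_c\Ind_O+\sum_{r=1}^6\xi^{(r)}$, where $\xi^{(r)}$ is the total weight of the cells of $c$ whose $r$th marked block exists and contains $I$. Let $V,V'$ be independent uniform variables, independent of the data. Applying (b) first given the data, and then given $V$, yields
\[
\xi^{(r)}\preceq\sum_{(k,j)\in c}w_{kj}\Ind(V\le2^{k-m},\,N_{kj}\ge1)\preceq\zeta:=\sum_{(k,j)\in c}w_{kj}\Ind(V\le2^{k-m},\,V'\le2^{m-k-j}).
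\]
The position of the smallest of $U_1,\ldots,U_{2^m}$ is uniform and independent of $M_{2^m}$. The event $B_{kj}$ occurs if this position is at most $2^k$ and $M_{2^m}\le2^{-k-j-2}$. By \eqref{eq:min}, $\eta_c$ thus stochastically dominates the variable obtained from $\zeta$ on replacing $V'$ by $8V'$. That variable has the law of $\chi\zeta$, where $\chi$ is an independent Bernoulli$(1/8)$ variable. Jensen's inequality gives $\zeta\preceq8\chi\zeta\preceq8\eta_c$. The claim follows from (a), as $1+6\times8=49$.
\end{proof}

Now fix $\delta=e^{-t}\in(0,1)$ and a probability measure $Q$ with $dQ/dP\le e^t$. By Jensen's inequality, every bounded $Y$ satisfies
\begin{equation}
E_Q(Y)\le t+\log E(e^Y).\label{eq:change}
\end{equation}

\begin{lemma}\label{lem:disjoint}
Let $\F$ be any random family of clusters with pairwise disjoint windows. For each $c=(h,m)$, let $f_c\ge0$ be bounded and $\G(2^{m-h},2^m)$-measurable, and put $g_c:=e^{f_c}-1$. Then
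\[
E_Q\Big(\sum_{c\in\F}f_c\Big)\le t+\sum_c\log\big[1+8\{E(g_c)+\epsilon_c\|g_c\|_\infty\}\big].
\]
\end{lemma}
\begin{proof}
Expanding $\prod_{c\in\F}(1+g_c)$ shows that $\exp(\sum_{c\in\F}f_c)\le\sum_{\mathcal D}\prod_{c\in\mathcal D}g_c$, where $\mathcal D$ ranges over all deterministic families with disjoint windows. Order such a family by $m$, and apply Lemma~\ref{lem:product} with $N=2^{10h}$ and $R=2^{9h}$. For consecutive clusters $(h,m)$ and $(h',m')$, the separation condition reads $m'-h'\ge m+10h+9h'$, which holds because the windows are disjoint. Since $e^2<8$, the sum over $\mathcal D$ has expectation at most $\prod_c[1+8\{E(g_c)+\epsilon_c\|g_c\|_\infty\}]$. Now use \eqref{eq:change}.
\end{proof}

\begin{lemma}\label{lem:discrete}
It holds that $E_Q(S)\le10^6\rho_\delta(T)$.
\end{lemma}
\begin{proof}
By homogeneity, assume that $\rho_\delta(T)=1$. Then $E(T)\le1$ and $\pr(T>1)<\delta$, and so
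\begin{equation}
\sum_cE\{(\eta_c-1)_+\}\le E\{(T-1)_+\}\le\delta.\label{eq:normal}
\end{equation}
If $t<2$, then $E_Q(S)\le e^2E(S)\le8e^2E(T)$ and we are done. Assume that $t\ge2$. The cells with $j<16$ have total weight at most $2^{18}E(T)\le2^{18}$.

Divide the clusters into $84$ classes according to $\log_2h$ modulo $4$ and $m/h$ modulo $21$, and restrict attention to one class. Within it, distinct clusters of equal scale have disjoint windows, and distinct scales differ by a factor of at least $16$. As in the Vitali covering lemma, go through the clusters with $\xi_c>0$ in a fixed order of decreasing scale, and select each one whose window misses the windows already selected. Call the selected family $\F$. Say that $c$ \emph{covers} $c'$ if $h_c>h_{c'}$ and their windows meet. The contribution of the class to $S$ is at most
\begin{equation}
\sum_{c\in\F}\xi_c+\sum_{c'}w_{c'}\Ind(\text{some }c\in\F\text{ covers }c').\label{eq:split}
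\end{equation}
Put $\pi_c:=Q(c\in\F)$. Call $c$ \emph{rare} if $\pi_c\le2^{-h_c}$, and \emph{frequent} otherwise.

\emph{Step 1: the selected clusters.} Let the $\eta_c'$ be independent copies of the $\eta_c$, and let $T':=\sum_c\min(\eta_c',1)$. By (c) and \eqref{eq:normal}, $\pr(T'>2)\le E\{(T'-1)_+\}\le\delta$. We iterate this bound as in \citet{hoffmann1974}. The first partial sum of $T'$ that exceeds $2$ is at most $3$, and the later terms are independent of the earlier ones. Hence $\pr(T'>3r)\le\delta^r$ for all integers $r\ge0$. With $\lambda:=t/6$, it follows that
\begin{equation}
\prod_cE\{e^{\lambda\min(\eta_c,1)}\}=E(e^{\lambda T'})\le\sum_{r\ge0}e^{t(r+1)/2-tr}=\frac{e^{t/2}}{1-e^{-t/2}}\le e^t.\label{eq:mgf}
\end{equation}
Take $f_c:=\lambda\min(\xi_c/49,1)$ in Lemma~\ref{lem:disjoint}. The function
\[
\psi(x):=e^{\lambda\min(x,1)}-1+\lambda e^\lambda(x-1)_+
\]
is nondecreasing and convex, and $g_c\le\psi(\xi_c/49)$. Lemma~\ref{lem:one} gives $E(g_c)\le E\{\psi(\eta_c)\}$, and \eqref{eq:cluster} gives $\epsilon_c\|g_c\|_\infty\le\epsilon_c\psi(w_c)\le E\{\psi(\eta_c)\}$. Using $1+16x\le(1+x)^{16}$, and then \eqref{eq:normal} and \eqref{eq:mgf},
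\[
E_Q\Big(\sum_{c\in\F}f_c\Big)\le t+16\sum_c\log[1+E\{\psi(\eta_c)\}]\le t+16(t+\lambda e^\lambda\delta)\le118\lambda.
\]
Also $\sum_cE_Q\{(\xi_c/49-1)_+\}\le\delta^{-1}\sum_cE\{(\eta_c-1)_+\}\le1$. The first sum in \eqref{eq:split} therefore has $Q$-mean at most $49\times119=5831$.

\emph{Step 2: clusters covered by a rare selected cluster.} A cluster $c'$ is covered by at most two clusters of each scale $h$, since their centres are at least $21h$ apart and within $20h$ of its own. The $Q$-probability that a rare member of $\F$ covers $c'$ is thus at most $2\sum_{h\ge16h_{c'}}2^{-h}\le\epsilon_{c'}$. By \eqref{eq:cluster}, these clusters contribute at most $\sum_{c'}\epsilon_{c'}w_{c'}\le E(T)\le1$ to the $Q$-mean of \eqref{eq:split}.

\emph{Step 3: clusters covered by a frequent selected cluster.} A frequent cluster of scale $h$ satisfies $2^{-h}<\pi_c\le e^t2^{-3h}$, so $h<t$. Let $\Sigma$ be the sum of the scales of the frequent members of $\F$. Apply Lemma~\ref{lem:disjoint} with $f_c:=h(\log2)\Ind(\xi_c>0)$ for frequent $c$, and $f_c:=0$ otherwise. For frequent $c$, since $h\ge4$,
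\[
8\{E(g_c)+\epsilon_c\|g_c\|_\infty\}\le16\times2^{-2h}\le2^{-h}\le h\pi_c/4.
\]
Hence $(\log2)E_Q(\Sigma)\le t+E_Q(\Sigma)/4$, and so $E_Q(\Sigma)\le3t$.

If $c=(h,m)$ covers $c'$, then $h_{c'}\le h/16$, so every cell of $c'$ satisfies $m-11h\le k<m+11h$ and $j<h/2$. All such cells lie in at most $44$ sets of the form
\[
\{(k,j):a\le k<a+h/2,\ j<h/2\},\qquad a\in\{0,1,2,\ldots\},
\]
which we call \emph{tiles of cost $h$}. On the event $\{M_{2^a}\le2^{-a-h}\}$, every $B_{kj}$ in the tile occurs. This event is nonincreasing in $(U_i)$ and has probability at least $2^{-h-1}\ge e^{-h}$. By Harris's inequality, the events of any group of tiles of total cost at most $t$ occur together with probability at least $\delta$. Since $\pr(T>1)<\delta$, the union of such a group has weight at most $1$.

The tiles attached to the frequent members of $\F$ each cost less than $t$, and together cost at most $44\Sigma$. They can be arranged in at most $1+88\Sigma/t$ groups of cost at most $t$, by merging groups until at most one has cost $t/2$ or less. The clusters in this step therefore contribute at most $1+88E_Q(\Sigma)/t\le265$.

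Summing over the classes, $E_Q(S)\le2^{18}+84(5831+1+265)<10^6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
Let $\Theta_{kj}$ be the set of pairs $(i,x)\in\{1,\ldots,n\}\times[0,\infty)$ with
\[
2^k\le i<2^{k+1},\qquad2^{-j-1}<\pr(X_i>x)\le2^{-j}.
\]
Let $w_{kj}$ be its size under the product of counting measure and Lebesgue measure, which is finite by integrability. Fix $\delta$ and $Q$ with $dQ/dP\le1/\delta$. If $w_{kj}>0$, choose $(i,x)\in\Theta_{kj}$ at which $Q(X_i>x)$ is at least its average over $\Theta_{kj}$, and put $A_{kj}:=\{X_i>x\}$. Otherwise put $A_{kj}:=\emptyset$. Then \eqref{eq:cells} holds, and
\[
E_Q(S_n)=\sum_{i=1}^n\int_0^\infty Q(X_i>x)\,dx\le\sum_{k,j}w_{kj}Q(A_{kj}).
\]
On $B_{kj}$, every $(i,x)\in\Theta_{kj}$ satisfies $iM_i<2^{-j-1}<\pr(X_i>x)$, and so $q_i(iM_i)>x$. Integrating over $(i,x)$ gives $\sum_{k,j}w_{kj}\Ind_{B_{kj}}\le\sum_iq_i(iM_i)$. Lemma~\ref{lem:discrete}, applied to each finite set of cells, now gives
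\[
E_Q(S_n)\le10^6\rho_\delta\Big\{\sum_{i=1}^nq_i(iM_i)\Big\}.
\]
As $Q$ and $\delta$ were arbitrary, the first relation in \eqref{eq:main} holds. The second holds because $1-(1-M_i)^i\le iM_i$ and $q_i$ is nonincreasing. The remaining claims follow because $(X_i^*)$ is itself a sequence of symmetric statistics with the given marginal laws.
\end{proof}

\section{Sharp exponential deviation bounds}\label{sec:exp}

We now suppose that
\begin{equation}
X_i\ge0,\qquad\pr(X_i>x)\le e^{-ix}\quad(x>0,\ i\ge1).\label{eq:tail}
\end{equation}
Without symmetry, subadditivity gives $\rho_{e^{-t}}(S_n)\le(t+1)H_n$, and the sequence $X_i=-i^{-1}\log U_1$ has $\pr(S_n>tH_n)=e^{-t}$. For symmetric statistics, the relevant quantity is $\Lambda_n(t):=\log n+F_n(t)$, where
\[
F_n(t):=\int_0^{\log n}(t-s)_+\,ds=\begin{cases}t^2/2,&0\le t\le\log n,\\ t\log n-(\log n)^2/2,&t>\log n.\end{cases}
\]
Here the example \eqref{eq:star} is asymptotically worst with no loss of a constant factor.

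\begin{proposition}\label{prop:exp}
For every $\varepsilon>0$ there is an $n_0$ such that the following hold for all $n\ge n_0$ and all $t\ge1$.
\begin{itemize}
\item[(i)] All symmetric statistics that satisfy \eqref{eq:tail} have $\pr\{S_n>(1+\varepsilon)\Lambda_n(t)\}\le e^{-t}$.
\item[(ii)] The symmetric statistics $X_i^*=-i^{-1}\log\{1-(1-M_i)^i\}$ satisfy \eqref{eq:tail} and have $\pr\{S_n^*>(1-\varepsilon)\Lambda_n(t)\}>e^{-t}$.
\end{itemize}
\end{proposition}

The quadratic term has a simple source. With probability $e^{-t}$, one observation raises $iX_i^*$ to about $t$, and its effect then falls by one unit per unit of $\log i$. The area under this path is $F_n(t)$. A similar area effect governs the integrated workload of a queue \citep{borovkov2003}.

Before giving the proof, we state the result under the hypothesis of Proposition~4 of \citet{bibaut2020}, in the case $\gamma=1$ that covers their example of empirical risk minimizers.

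\begin{corollary}\label{cor:exp}
Let $C_0\ge0$, $C_1\ge1$, $C_2>0$ and $\beta\in(0,1)$. Let $(X_i)$ be real-valued symmetric statistics with $\pr(X_i\ge C_0i^{-\beta}+x)\le C_1e^{-C_2ix}$ for all $i$ and $x>0$. For $\varepsilon$, $n$ and $t$ as in Proposition~\ref{prop:exp}, with probability at least $1-e^{-t}$,
\[
\bar X_n\le\frac{C_0}n\sum_{i=1}^ni^{-\beta}+\frac{H_n\log C_1+(1+\varepsilon)\Lambda_n(t)}{C_2n}.
\]
For each such $n$ and $t$, this statement is false with $1-\varepsilon$ in place of $1+\varepsilon$.
\end{corollary}
\begin{proof}
Apply part (i) to $\{C_2(X_i-C_0i^{-\beta})-i^{-1}\log C_1\}_+$. For the converse, take $X_i:=C_0i^{-\beta}+(X_i^*+i^{-1}\log C_1)/C_2$ and apply part (ii).
\end{proof}

For instance, for a deviation of order $n^{-d}$ with $\beta<d<1$, the probability bound of \citet{bibaut2020} has an exponent of order $n^{(1-d)/2}$. The best possible exponent has order $n^{1-d}/\log n$.

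\begin{example}[An empirical risk minimizer with quadratic deviations]
Let the features be $U_1,U_2,\ldots$, and let every label be $-1$. Consider the classifiers that predict $+1$ exactly on an open interval, possibly empty. This class has Vapnik--Chervonenkis dimension $2$. Let $G_i$ be the length of the largest gap that $U_1,\ldots,U_i$ leave in $[0,1]$. With $X_i^*$ as in part (ii), choose the interval of length $X_i:=\min(X_i^*,G_i)$ at the left end of the leftmost such gap. This is a permutation-invariant empirical risk minimizer for the $0$--$1$ loss, and its excess risk $X_i$ satisfies \eqref{eq:tail}. We claim that, for all large $n$,
\[
\pr\{S_n\ge(t-\log4)^2/2\}\ge e^{-t}\qquad\text{whenever }2\le t\le(\log n)/4.
\]
Taking $t=(\log n)/4$ gives a negative answer to Question~\ref{q:erm}.

To prove the claim, put $m:=\lceil n^{1/2}\rceil$ and $\ell_i:=(\log i)/(2i)$, and consider $\lfloor1/\ell_i\rfloor$ disjoint intervals of length $\ell_i$. Multinomial counts are negatively associated \citep{joagdev1983}, so the probability that all these intervals are occupied is at most the product of the individual probabilities. Thus
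\[
\pr(G_i<\ell_i)\le\{1-(1-\ell_i)^i\}^{\lfloor1/\ell_i\rfloor}\le\exp(-i^{1/2}/\log i)
\]
for large $i$. Outside an event of probability $o(n^{-1/4})$, we therefore have $iG_i\ge t$ for all $i\ge m$. The event $\{M_m\le4e^{-t}/m\}$ has probability at least $2e^{-t}$ by \eqref{eq:min}. When both hold, $iX_i\ge\{t-\log4-\log(i/m)\}_+$ for all $i\ge m$. Comparing the sum over $m\le i\le n$ with an integral proves the claim.
\end{example}

\begin{remark}
Suppose instead that $X_i\ge0$ and $\pr(X_i>x)\le\exp(-ix^\gamma)$, with $\gamma>0$ and $\gamma\ne1$. Then symmetry gains only a factor depending on $\gamma$. Indeed, for $t\ge1$, subadditivity gives $\rho_{e^{-t}}(S_n)=O(t^{1/\gamma}\sum_{i\le n}i^{-1/\gamma})$ under any dependence, and \eqref{eq:star} attains this order when the tail bound is an equality. For $\gamma<1$, its first term suffices. For $\gamma>1$, use the terms $i\ge n/2$ on the event $\{M_{\lceil n/2\rceil}\le e^{-t}/n\}$, which has probability at least $e^{-t}/4$.
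\end{remark}

To obtain the sharp coefficient of $\log n$, we need a companion to Lemma~\ref{lem:product} that has no factor $e^2$.

\begin{lemma}\label{lem:bounded}
For $s=1,\ldots,r$, let $g_s$ be $\G(a_s,b_s)$-measurable with values in $[1,2]$. If $a_{s+1}\ge16b_s$ for $s<r$, then $\log E(\prod_sg_s)\le\frac12\sum_sE(g_s^2-1)$.
\end{lemma}
\begin{proof}
Put $V_0:=1$, $\mu_s:=E(V_{s-1}g_s)\ge1$ and $V_s:=(V_{s-1}g_s)^{[16]}/\mu_s$, with block length $b_s$. Then $E(V_s)=1$, and \eqref{eq:average} gives $E(\prod_sg_s)=\prod_s\mu_s$. Let $\sigma_s:=\|V_s-1\|_2$ and $d_s:=\|g_s-1\|_2$. We have
\[
\sigma_s\le\|V_{s-1}g_s-1\|_2/4\le\sigma_{s-1}/2+d_s/4,
\]
so the triangle inequality in $\ell^2$ gives $\sum_s\sigma_s^2\le\sum_sd_s^2/4$. Also $\log\mu_s\le\mu_s-1\le E(g_s-1)+\sigma_{s-1}d_s$. By the Cauchy--Schwarz inequality, $\sum_s\log\mu_s\le\sum_s\{E(g_s-1)+d_s^2/2\}$, which is the claimed bound.
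\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Write $F:=F_n$, $\Lambda:=\Lambda_n(t)$, $\kappa:=\log2$ and $L:=\lfloor\log_2n\rfloor+1$. All asymptotic statements are as $n\to\infty$, uniformly in $t\ge1$ and in the statistics. Since $F(t)\ge t\min(t,\log n)/2$, for large $n$ we have
\begin{equation}
t\le\Lambda(\log n)^{-1/2}.\label{eq:small}
\end{equation}

\emph{Part (i).} It suffices to show that $E_Q(S_n)\le\{1+o(1)\}\Lambda$ uniformly over $Q$ with $dQ/dP\le e^t$. By \eqref{eq:tail}, $E_Q(iX_i)\le t+1$. If $t>L^2$, this already gives $E_Q(S_n)\le(t+1)H_n=\{1+o(1)\}\Lambda$. Assume from now on that $t\le L^2$.

For $0\le k<L$, let $Y_k$ be a variable of largest $Q$-mean among the $iX_i$ with $2^k\le i<2^{k+1}$ and $i\le n$. It is $\G(2^k,2^{k+1})$-measurable, and $\pr(Y_k\ge y)\le e^{-y}$. The sum of $1/i$ over this range is at most $\kappa+2^{-k-1}$, so
\begin{equation}
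E_Q(S_n)\le\kappa\sum_kE_Q(Y_k)+t+1.\label{eq:dyadic}
\end{equation}
Put $\tau:=\lceil L^{1/4}\rceil$ and $y_k:=\lfloor\min(Y_k/\kappa,3L^2)\rfloor$. As $\tau\ge\kappa$ and $3\kappa>2$,
\begin{equation}
Y_k\le\min(Y_k,\tau)+\kappa y_k\Ind(Y_k>\tau)+(Y_k-2L^2)_+.\label{eq:three}
\end{equation}
The last terms have total $Q$-mean at most $Le^{t-2L^2}\le1$.

For the first terms, take $g_k:=\exp\{\min(Y_k,\tau)/(2\tau)\}$, which satisfies $E(g_k^2-1)\le1/(\tau-1)$. Apply Lemma~\ref{lem:bounded} and \eqref{eq:change} to each residue class of $k$ modulo $5$. Together with \eqref{eq:small}, this gives
\begin{equation}
\kappa\sum_kE_Q\{\min(Y_k,\tau)\}\le10\kappa\tau t+\frac{\kappa L\tau}{\tau-1}=\log n+o(\Lambda).\label{eq:low}
\end{equation}

For the middle terms, let $\cR$ be the union of the integer intervals $\{k,\ldots,k+y_k-1\}$ over those $k$ with $Y_k>\tau$. The $(s+1)$th smallest such $k$ has at least $s$ points of $\cR$ to its left, so it satisfies $y_k\le|\cR|-s$. Hence
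\begin{equation}
\kappa^2\sum_ky_k\Ind(Y_k>\tau)\le\kappa^2\sum_{s=0}^{L-1}(|\cR|-s)_+\le\kappa^2|\cR|+F(\kappa|\cR|).\label{eq:area}
\end{equation}
It remains to bound the tail of $|\cR|$.

Suppose that $|\cR|=x\ge1$. Choose a minimal subfamily of the intervals that covers $\cR$, with left endpoints $k_1<\cdots<k_r$. By minimality, the right endpoints also increase, and no point lies in three of the intervals. Each interval has at least $\tau$ points, so $r\le2x/\tau$. Put $d_s:=\min(y_{k_s},k_{s+1}-k_s)$, with $k_{r+1}:=\infty$. Then
\[
1\le d_s\le3L^2,\qquad k_s+d_s\le k_{s+1},\qquad\sum_sd_s=x,
\]
and $Y_{k_s}\ge\kappa d_s$ for every $s$.

Now fix integers $(k_s,d_s)_{s\le r}$ with the three displayed properties. For each $r$ there are at most $(3L^3)^r$ choices. Let $\nu$ be the least integer with $2^{\nu-1}\ge3L^2$, so that $2^\nu\le12L^2$. Apply Lemma~\ref{lem:product} to the indicators of $\{Y_{k_s}\ge\kappa d_s\}$ for which $d_s\ge\nu$, with
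\[
a_s=2^{k_s},\quad b_s=2^{k_s+1},\quad N_s=2^{d_s-\nu},\quad R_s=2^{\nu-1},\quad\epsilon_s=2^{\nu-d_s}.
\]
The separation condition follows from $k_s+d_s\le k_{s+1}$. Each factor in the resulting bound is at most $2e^22^{\nu-d_s}\le180L^22^{-d_s}$, and this last expression exceeds $1$ when $d_s<\nu$. Thus all $r$ events occur with probability at most $(180L^2)^r2^{-x}$. A union bound gives
\[
\pr(|\cR|=x)\le2^{-x}\sum_{1\le r\le2x/\tau}(540L^5)^r\le2^{-x}(1080L^5)^{2x/\tau}=2^{-\theta x},
\]
where $\theta:=1-2\tau^{-1}\log_2(1080L^5)\to1$.

Once $\theta\ge1/2$, summing over $x$ gives $\pr(\theta\kappa|\cR|\ge u)\le e^{2-u}$ for $u>0$. Hence $\Delta:=(\theta\kappa|\cR|-t)_+$ satisfies $Q(\Delta\ge u)\le e^{2-u}$, and its first two moments under $Q$ are bounded by absolute constants. From the definition of $F$, we have $F(u/\theta)\le\theta^{-2}F(u)$ and $F'(u)\le u$. Therefore
\[
F(\kappa|\cR|)\le\theta^{-2}F(t+\Delta)\le\theta^{-2}\{F(t)+t\Delta+\Delta^2/2\}.
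\]
By \eqref{eq:small}, the right-hand side of \eqref{eq:area} has $Q$-mean at most $\theta^{-2}F(t)+O(t)=F(t)+o(\Lambda)$. Combining this with \eqref{eq:dyadic}, \eqref{eq:three} and \eqref{eq:low} proves (i).

\emph{Part (ii).} Each $iX_i^*$ is standard exponential, so \eqref{eq:tail} holds. Consider the event $A:=\{U_1\le2e^{-t}\}$, on which
\[
iX_i^*\ge\{-\log(iU_1)\}_+\ge(t-\kappa-\log i)_+.
\]
On $A$, define $\widetilde X_i$ like $X_i^*$, with $U_1$ replaced by the larger value $e^tU_1/2$. Then $X_i^*\ge\widetilde X_i$, and the law of $(\widetilde X_i)$ given $A$ is the unconditional law of $(X_i^*)$. Use the displayed bound for $i\le e^t$, and $X_i^*\ge\widetilde X_i$ for $i>e^t$. On $A$, this gives
\[
S_n^*\ge F(t-\kappa)+Y\ge F(t)-t+Y,\qquad Y:=\sum_{e^t<i\le n}\widetilde X_i.
\]
We have $E(Y\mid A)\ge\log n-t-1$. For $i\le j$, identity \eqref{eq:average} and the Cauchy--Schwarz inequality give $\mathrm{cov}(iX_i^*,jX_j^*)\le\lfloor j/i\rfloor^{-1/2}\le(2i/j)^{1/2}$. It follows that
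\[
\mathrm{var}(Y\mid A)\le2^{3/2}\sum_{j\le n}j^{-3/2}\sum_{i\le j}i^{-1/2}\le6H_n.
\]
By Chebyshev's inequality,
\[
\pr(S_n^*\ge\Lambda-2t-1-5H_n^{1/2})\ge\frac{19}{25}\times2e^{-t}>e^{-t}.
\]
Finally, $2t+1+5H_n^{1/2}=o(\Lambda)$ by \eqref{eq:small} and $\Lambda\ge\log n$, which proves (ii).
\end{proof}

\end{document}
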